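# The Value of a Calibration Rule: a Waist Inequality and Prediction-Oriented Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration parameter of an imperfect computer model is not identifiable, so it must be defined by a rule that assigns a parameter to each physical system. Dai and Chien proposed choosing the parameter whose model discrepancy is easiest to estimate, and arrived at the minimizer of a reproducing kernel Hilbert space (RKHS) norm. We ask which rule is best when the estimator may use its knowledge of the rule, and we allow every continuous rule. For a linear computer model and sequential prediction under logarithmic loss, the answer is exact. Least squares calibration is optimal for every kernel, design and sample size, and the RKHS rule in general is not. For nonlinear computer models and mean squared error, no continuous rule with $p$ parameters lowers the minimax risk by more than $O(p\log n/n)$, even if an oracle evaluates it exactly. The lower bounds rest on a statistical version of Gromov's waist inequality.

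## 1. Introduction

A physical system $\zeta$ on $\Omega=[0,1]^d$ is observed through
$$Y_i=\zeta(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $X_i\sim\Pi$ and the $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. A computer model $\eta_\theta=\eta(\cdot,\theta)$, with $\theta\in\Theta\subset\mathbb R^p$, approximates $\zeta$. Following Kennedy and O'Hagan [11], one predicts by adding to $\eta_\theta$ an estimate of the discrepancy $\zeta-\eta_\theta$. Every $\theta$ gives a valid decomposition of $\zeta$, so the target parameter is a matter of definition.

Dai and Chien [7] treat this freedom as a resource. They seek the $\theta$ whose discrepancy can be estimated most accurately from $n$ observations, and identify it with the minimizer of $\|\zeta-\eta_\theta\|_{\mathcal H}$ for an RKHS $\mathcal H$. Their risk bounds take the value of this minimizer as given.

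A parameter defined from $\zeta$ also carries information about $\zeta$. For example, least squares calibration may leave a discrepancy of larger norm, but it guarantees that the discrepancy is orthogonal to the model. A nonlinear rule could reveal much more. This leads to two questions. *Which calibration rule is optimal for prediction once this information is counted? How much can any rule help?*

We study both questions for arbitrary continuous rules. Theorem 3.2 finds the exact optimum for sequential prediction with a linear computer model. Theorems 3.3 and 3.4 treat mean squared error for any computer model. Together with the predictor of Section 4, they show that all continuous rules have the same minimax risk up to $O(p\log n/n)$.

### 1.1. Comparison with existing work

Tuo and Wu [21] define the parameter through the $L_2$ norm, and Wong, Storlie and Lee [25] calibrate by least squares. The RKHS minimizer is studied in [7, 20, 22], and [22] also observes that it minimizes a bound on the prediction error. Plumlee [17] and Tuo [19] build the orthogonality implied by $L_2$ calibration into the kernel. Recent prediction rates for corrected models appear in [26]. Our work differs from these papers in three respects.

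- *The question.* They analyze particular rules. We optimize over all continuous rules and all predictors.
- *The analysis.* The lower bound in [7] uses a fixed finite set of hypotheses. One continuous scalar function can separate all points of such a set, so our hypotheses must be fitted to the rule.
- *The conclusion.* The RKHS minimizer is best for any bound that increases with the norm of the discrepancy and uses nothing else. When the whole effect of the rule is counted, its ranking against least squares is reversed.

Without noisy data, our problem is that of continuous nonlinear widths, which DeVore, Howard and Micchelli [8] bounded by the Borsuk–Ulam theorem. See [13, 23] for recent work on adaptive measurements. That argument produces two functions with the same parameter. In model (1.1), two hypotheses give a lower bound of order $1/n$ at best, far below the nonparametric rate.

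We use instead the convex partitions behind Gromov's waist theorem [10], as developed in [1, 12]. The waist theorem finds a level set whose neighborhoods have large Gaussian measure. We show that the barycenters of the partition form a prior that is nearly as hard to estimate as the Gaussian. To our knowledge, this result and its consequences for calibration are new. The benchmarks without a rule are known: see [2, 9, 16] for squared error and [5, 15] for logarithmic loss.

Section 2 defines the criteria and Section 3 states the main results. Section 4 gives a predictor that needs no oracle. Section 5 contains two examples, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Calibration rules and prediction

### 2.1. Rules and their level sets

Let $\Pi$ have full support. Let $K$ be a Mercer kernel with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and $L_2(\Pi)$-orthonormal eigenfunctions $\phi_\nu$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Pi)$, so that $\|g\|_{\mathcal H}^2=\sum_\nu\langle g,\phi_\nu\rangle^2/\lambda_\nu$. As in [7], we assume that $\eta_\theta\in\mathcal H$ for all $\theta$. The systems that the model describes to accuracy $R>0$ form the class
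$$\mathcal F_R=\{\eta_\theta+\delta:\ \theta\in\Theta,\ \|\delta\|_{\mathcal H}\le R\}.$$

A *calibration rule* is a map $\vartheta$ from a class of systems to $\mathbb R^p$, $p\ge1$, that is continuous in the norm of $\mathcal H$. The standard examples are
$$\vartheta^{\mathcal H}(\zeta)=\arg\min_\theta\|\zeta-\eta_\theta\|_{\mathcal H},\qquad \vartheta^{L_2}(\zeta)=\arg\min_\theta\|\zeta-\eta_\theta\|,$$
and, for a given design,
$$\vartheta^{l_2}(\zeta)=\arg\min_\theta\sum_{i=1}^n[\zeta(X_i)-\eta_\theta(X_i)]^2 .$$
The first is the parameter $\theta^{\text{opt-pred}}$ of [7]. These maps are continuous for linear models of full rank. They are also continuous whenever $\Theta$ is compact, $\theta\mapsto\eta_\theta\in\mathcal H$ is continuous, and the minimizer is unique throughout the class.

Being told that $\vartheta(\zeta)=t$ confines $\zeta$ to a level set of $\vartheta$. A good rule is therefore one whose level sets are all easy to learn.

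### 2.2. Definition of the oracle risks

The definition in [7, (2.3)] minimizes the estimation error of the discrepancy over all estimators. For one fixed $\zeta$ this infimum is zero, so the definition has to be read in a minimax sense. We put
$$\mathfrak R_n(\vartheta)=\inf_{(\widetilde\zeta_t)}\ \sup_{\zeta\in\mathcal F_R}\ \mathbb E_\zeta\|\widetilde\zeta_{\vartheta(\zeta)}-\zeta\|^2,\tag{2.1}$$
where the infimum is over families of estimators indexed by $t\in\mathbb R^p$. For $t\in\Theta$ one may write $\widetilde\zeta_t=\eta_t+\widetilde\delta_t$, so (2.1) is the minimax error in estimating the discrepancy. Let $\mathfrak R_n$ denote the ordinary minimax risk over $\mathcal F_R$. Clearly $\mathfrak R_n(\vartheta)\le\mathfrak R_n$.

Our second criterion concerns sequential prediction on a fixed design. A forecaster is told $t=\vartheta(\zeta)$. For each $i$, the forecaster issues a predictive density for $Y_i$ after seeing $Y_1,\dots,Y_{i-1}$. The product of these densities is a law $\widetilde{\mathbb P}_t$ on $\mathbb R^n$, and the expected cumulative excess logarithmic loss is $\mathrm{KL}(\mathbb P_\zeta\|\widetilde{\mathbb P}_t)$. For Gaussian forecasts with variance $\sigma^2$, this is the cumulative mean squared error divided by $2\sigma^2$. For $a>0$, put
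$$\mathfrak D_n(\vartheta)=\inf_{(\widetilde{\mathbb P}_t)}\ \sup_{\zeta\in\mathcal H}\Big\{\mathrm{KL}(\mathbb P_\zeta\|\widetilde{\mathbb P}_{\vartheta(\zeta)})-\frac a2\inf_\theta\|\zeta-\eta_\theta\|_{\mathcal H}^2\Big\}.\tag{2.2}$$
This is the best additive constant in a guarantee that grows with the smallest squared RKHS norm of the discrepancy. Both criteria thus measure the quality of the computer model exactly as [7] does.

## 3. Main results

For a positive semidefinite matrix $S$, write $e_1(S)\ge e_2(S)\ge\cdots$ for its eigenvalues. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$ and the Euclidean norm by $|\cdot|$.

### 3.1. A waist inequality for information and estimation

**Theorem 3.1.** *Let $\xi\sim\mathcal N(0,\Lambda)$ in $\mathbb R^N$ with $\Lambda\succ0$. Let $f:\mathbb R^N\to\mathbb R^q$ be continuous, with $1\le q<N$, and let $\epsilon>0$. There is a finite partition of $\mathbb R^N$ into convex cells of positive measure, up to a null set, with the following properties. Write $\omega$ for the cell containing $\xi$, and put $b=\mathbb E[\xi\mid\omega]$ and $C=\mathrm{Cov}(\xi\mid\omega)$.*

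*(a) The value $f(b)$ is the same for all cells. Moreover $C\preceq\Lambda$ and $\mathbb E\sum_{j>q}e_j(C)\le\epsilon$.*

*(b) Let $A$ be any matrix with $N$ columns, let $G=A^\top A$, and let $Z$ be an independent standard Gaussian vector. Then*
$$\mathrm I(b;Ab+Z)\ge\tfrac12\log\det(I+G\Lambda)-\tfrac12\,\mathbb E\log\det(I+GC).$$

*(c) If also $G\succeq gI$ with $g>0$, then*
$$\mathbb E\big|b-\mathbb E[b\mid Ab+Z]\big|^2\ge\mathrm{tr}\,(\Lambda^{-1}+G)^{-1}-\frac1g\,\mathbb E\big\{\mathrm{tr}(\Lambda^{-1}C)+2\log\det(I+2GC)\big\}.$$

Part (a) is a form of Gromov's partition. It says that the law of $b$ is a prior on a single level set of $f$, and that the cells are nearly $q$-dimensional. Parts (b) and (c) say that this prior loses only about $q$ coordinates relative to the Gaussian.

For example, if $\Lambda=I$ and $G=sI$, then (b) gives the lower bound $\frac{N-q}2\log(1+s)-s\epsilon/2$. As $\epsilon\to0$, this is the information of a standard Gaussian prior on a subspace of codimension $q$. The prior does not depend on $A$, which allows us to treat random designs.

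### 3.2. The optimal calibration rule

In this subsection the design is fixed, and the model is $\eta_\theta=\sum_{j=1}^p\theta_jh_j$ with $\Theta=\mathbb R^p$. Assume that the $n\times p$ matrix $T=(h_j(X_i))$ has rank $p$. Let $Q=I-T(T^\top T)^{-1}T^\top$ and $\Sigma=(K(X_i,X_j))$. Define
$$\Phi(\gamma)=\tfrac12\big(\log\gamma-1+\gamma^{-1}\big)\mathbf 1\{\gamma>1\},\qquad D_a(S)=\sum_j\Phi\Big(\frac{e_j(S)}{a\sigma^2}\Big).$$
Call a rule *linear* if it is a bounded linear map with $\vartheta(\eta_\theta)=\theta$. All three rules of Section 2.1 are linear here.

**Theorem 3.2.** *For every $a>0$ and every continuous $\vartheta:\mathcal H\to\mathbb R^p$,*
$$\mathfrak D_n(\vartheta)\ \ge\ \mathfrak D_n(\vartheta^{l_2})=D_a(Q\Sigma Q).$$
*If $\vartheta$ is a linear rule other than $\vartheta^{l_2}$, the inequality is strict for all sufficiently small $a$.*

The optimal rule does not depend on $K$, $\sigma$ or $a$. The optimal forecaster is built from the projected kernel matrix $Q\Sigma Q$, in the spirit of [17, 19]. In particular, $\theta^{\text{opt-pred}}$ is optimal for all $a$ only when it coincides with least squares.

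**Remark 3.1.** Among linear rules, the same ranking holds for squared error. For every $R$, the rule $\vartheta^{l_2}$ minimizes the fixed-design version of (2.1), with loss $n^{-1}\sum_i[\widetilde\zeta(X_i)-\zeta(X_i)]^2$.

### 3.3. Limits on the improvement from any rule

We return to random designs and arbitrary computer models. Put
$$r_{n,p}=\max_{k\ge1}\ \min\{R^2\lambda_{p+k},\ k\sigma^2/n\}.$$

**Theorem 3.3.** *For every kernel, every computer model, all $n,p\ge1$ and every continuous $\vartheta:\mathcal F_R\to\mathbb R^p$,*
$$\mathfrak R_n(\vartheta)\ge r_{n,p}/32 .$$
*For the model $\eta_\theta=\sum_{\nu\le p}\theta_\nu\phi_\nu$ with $\Theta=\mathbb R^p$,*
$$\mathfrak R_n(\vartheta^{L_2})\le2\Big\{1+R^2\sigma^{-2}\sup_xK(x,x)\Big\}\,r_{n,p}.$$

Thus, when the signal-to-noise ratio is bounded, no computer model and no continuous rule does better, up to a constant, than revealing the first $p$ eigencoefficients. To go beyond the order of the risk, we use the assumption made in [7].

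**Assumption 3.1.** For some $m>d/2$ and positive constants $c_\lambda,C_\lambda,c_\phi$, we have $c_\lambda\nu^{-2m/d}\le\lambda_\nu\le C_\lambda\nu^{-2m/d}$ and $\sup_x|\phi_\nu(x)|\le c_\phi$ for all $\nu$.

Define $\mu>0$ by $\frac{\sigma^2}n\sum_\nu\lambda_\nu^{-1}(\sqrt{\lambda_\nu/\mu}-1)_+=R^2$. Pinsker's weights, effective dimension and risk [16] are
$$\ell_\nu=\big(1-\sqrt{\mu/\lambda_\nu}\big)_+,\qquad N=\#\{\nu:\lambda_\nu>\mu\},\qquad \mathcal P_n=\frac{\sigma^2}n\sum_\nu\ell_\nu=\mu R^2+\frac{\sigma^2}n\sum_\nu\ell_\nu^2 .\tag{3.1}$$
Under Assumption 3.1, $N\asymp n^{d/(2m+d)}$ and $\mathcal P_n\asymp\mu\asymp n^{-2m/(2m+d)}$.

**Theorem 3.4.** *Under Assumption 3.1, for every computer model, all $n,p\ge1$ and every continuous $\vartheta:\mathcal F_R\to\mathbb R^p$,*
$$\mathfrak R_n(\vartheta)\ge\Big(1-Ne^{-n/(8c_\phi^2N)}\Big)\mathcal P_n-\frac{2\sigma^2}n\sum_{\nu=1}^{\min(p+1,N)}\log\frac{25\lambda_\nu}{\mu}.\tag{3.2}$$
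*For the model in the second part of Theorem 3.3,*
$$\mathfrak R_n(\vartheta^{L_2})\le\mathcal P_n-\frac{\sigma^2}n\sum_{\nu\le p}\ell_\nu^2+O\big(n^{-4m/(2m+d)}\big).\tag{3.3}$$

For $p<N$, the last term of (3.2) is of order $(p/n)\log(eN/p)$. The remainder in (3.3) is $o(1/n)$, and $\ell_p\ge1/2$ when $p/N$ is below a small constant. In that range, (3.2) is therefore sharp up to the factor $\log(eN/p)$. In particular, no continuous rule improves on Pinsker's leading constant when $p=o(N)$.

### 3.4. Comparison of calibration methods

**Assumption 3.2.** The parameter set satisfies $\Theta\subset[0,1]^p$. For all $\theta,\theta'\in\Theta$, we have $\|\eta_\theta\|_{\mathcal H}\le c_\eta$ and $\|\eta_\theta-\eta_{\theta'}\|\le c_\eta\max_j|\theta_j-\theta_j'|$.

**Corollary 3.5.** *Under Assumptions 3.1 and 3.2, for $n\ge2$ and every continuous $\vartheta:\mathcal F_R\to\mathbb R^p$,*
$$\mathcal P_n-c\,\frac{p\log n}n\ \le\ \mathfrak R_n(\vartheta)\ \le\ \mathfrak R_n\ \le\ \mathcal P_n+c\,\frac{p\log n}n .$$
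*The constant $c$ depends only on $\sigma$, $R$ and the constants in the two assumptions.*

For fixed $p$, the computer model enters the leading term only through $R$, the RKHS distance from the system to the model. This agrees with the emphasis of [7]. The choice of rule enters only the remainder. The RKHS rule, the $L_2$ rule and the absence of any rule all give the same leading term, including its constant.

## 4. An algorithm

The last inequality in Corollary 3.5 is attained by the following predictor. It combines Pinsker's weights with the $Q$-aggregation method of Dai, Rigollet and Zhang [6], and it uses the values of $\sigma$, $R$ and $c_\eta$. Write $\mathcal Lg=\sum_\nu\ell_\nu\langle g,\phi_\nu\rangle\phi_\nu$. The constant $c_\infty=(c_\eta+R)\sup_xK(x,x)^{1/2}$ bounds every function in $\mathcal F_R$.

1. Put $\widetilde\zeta_1=0$. For $i\ge2$, estimate the first $\lceil i^{d/(2m+d)}\rceil$ coefficients of $\zeta$ by $(i-1)^{-1}\sum_{j<i}Y_j\phi_\nu(X_j)$. Let $\widetilde\zeta_i$ be the resulting series estimator, truncated to $[-c_\infty,c_\infty]$.

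2. For bounded $g$, estimate $\langle\zeta,g\rangle$ by
$$S(g)=\frac1n\sum_{i=1}^n\big\{\langle\widetilde\zeta_i,g\rangle+[Y_i-\widetilde\zeta_i(X_i)]\,g(X_i)\big\}.$$

3. Divide $[0,1]^p$ into cubes of side $1/n$. Choose one point $\theta_j\in\Theta$ from each cube that meets $\Theta$, and put $u_j=(I-\mathcal L)\eta_{\theta_j}$.

4. For a probability vector $\alpha$, put $u_\alpha=\sum_j\alpha_ju_j$. Let $\widehat\alpha$ minimize
$$J(\alpha)=\tfrac12\|u_\alpha\|^2+\tfrac12\sum_j\alpha_j\|u_j\|^2-2S\big((I-\mathcal L)u_\alpha\big).$$
Return $\widehat\zeta=\sum_\nu\ell_\nu S(\phi_\nu)\phi_\nu+u_{\widehat\alpha}$.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, for $n\ge2$,*
$$\sup_{\zeta\in\mathcal F_R}\mathbb E_\zeta\|\widehat\zeta-\zeta\|^2\le\mathcal P_n+c\,p\log n/n.$$

The grid has up to $n^p$ points, so this predictor is mainly a theoretical benchmark.

## 5. Examples

**Example 5.1 (the loss from using the RKHS rule).** Let $K(x,x')=1+\min(x,x')$ on $[0,1]$, so that $\|g\|_{\mathcal H}^2=g(0)^2+\int_0^1(g')^2$. Take $\eta_\theta\equiv\theta$ and $X_i=i/n$. Then $\vartheta^{\mathcal H}(\zeta)=\zeta(0)$, while $\vartheta^{l_2}(\zeta)=n^{-1}\sum_i\zeta(X_i)$.

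By (A.2) below, $\mathfrak D_n(\vartheta^{\mathcal H})$ equals $D_a$ evaluated at the matrix $(\min(X_i,X_j))$. After division by $a\sigma^2$, the nonzero eigenvalues of this matrix and of $Q\Sigma Q$ are, respectively,
$$\gamma_j'=\Big\{4na\sigma^2\sin^2\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\quad(j\le n),\qquad \gamma_j=\Big\{4na\sigma^2\sin^2\frac{j\pi}{2n}\Big\}^{-1}\quad(j<n).$$
Fix $a$ and $\sigma$. Only indices $j\le c\sqrt n$ contribute. For these, $\log(\gamma_j'/\gamma_j)=1/j+O(j^{-2})$ and $1/\gamma_j=O(j^2/n)$. Since $d\Phi/d\log\gamma=\frac12(1-1/\gamma)_+$, we have $\Phi(\gamma_j')-\Phi(\gamma_j)=1/(2j)+O(j^{-2}+j/n)$. Summing over $j$ gives
$$\mathfrak D_n(\vartheta^{\mathcal H})-\mathfrak D_n(\vartheta^{l_2})=\tfrac14\log n+O(1).$$

**Example 5.2 (continuity is needed).** Let $p=1$ and $\Theta=\mathbb R$. Let $\theta\mapsto\eta_\theta$ be a smooth curve in $\mathrm{span}(\phi_1,\dots,\phi_k)$ that tends to infinity at both ends and passes within $\mathcal H$-distance $\epsilon$ of every point of that span. For $\zeta\in\mathcal F_R$, any RKHS minimizer $\theta$ satisfies
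$$\|\zeta-\eta_\theta\|^2\le\lambda_1\epsilon^2+R^2\lambda_{k+1}.$$
This can be made arbitrarily small, and no data are used. The minimizer acts as a code for $\zeta$, and Theorem 3.3 shows that it cannot then be selected continuously.

## 6. Concluding remarks and discussions

We have taken the prediction-oriented criterion of [7] and counted the information that a calibration rule supplies. For linear models and sequential prediction, the criterion selects least squares among all continuous rules. For mean squared error, the choice of rule is worth at most $O(p\log n/n)$.

Two questions remain open. We have not determined whether the logarithm in (3.2) is necessary. For squared error at a fixed sample size, we have proved the exact optimality of least squares only among linear rules.

Our results compare definitions of the parameter, each paired with its best predictor. They do not imply that least squares followed by kernel ridge regression with the original kernel outperforms the joint estimator of [7]. That two-stage method ignores the orthogonality on which Theorem 3.2 depends.

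## Appendix A. Proofs of technical results

We use three standard facts about log-concavity.

- Marginals of log-concave functions are log-concave (Prékopa's theorem; see [4]).
- The law $\mathcal N(0,\Lambda)$ conditioned on a convex set has covariance at most $\Lambda$ [4].
- A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ [14, Lemma 5.5].

We also use the following identity. If $W$ has conditional law $P_x$ given a random $x$ and marginal law $M$, then for every law $M_0$,
$$\mathbb E\,\mathrm{KL}(P_x\|M_0)=\mathrm I(x;W)+\mathrm{KL}(M\|M_0)\ge\mathrm I(x;W).\tag{A.1}$$

### A.1. Proofs for Section 3

#### A.1.1. The waist inequality: Theorem 3.1

Part (a) is Lemma A.1 below. Parts (b) and (c) hold for every finite convex partition.

**Step 1: Information.** Put $W=A\xi+Z$ and $W'=Ab+Z$. Let $\Gamma=(\Lambda^{-1}+G)^{-1}$ and $L=\Gamma A^\top$, so that the law of $\xi$ given $W=w$ is $\mathcal N(Lw,\Gamma)$.

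For a cell $j$, let $\pi_j=\mathbb P(\omega=j)$ and $\pi_j(w)=\mathbb P(\omega=j\mid W=w)$. The latter is the integral over a convex set of a function that is jointly log-concave in $w$ and the variable of integration. By Prékopa's theorem, $\log\pi_j(w)$ is concave in $w$. Since $W'=\mathbb E[W\mid\omega,Z]$,
$$\mathrm I(b;W')=\mathrm I(\omega;W')\ \ge\ \mathbb E\log\frac{\pi_\omega(W')}{\pi_\omega}\ \ge\ \mathbb E\log\frac{\pi_\omega(W)}{\pi_\omega}=\mathrm I(\omega;W).$$
The first inequality is the usual variational bound [3]: the true posterior maximizes the expected logarithmic score. The second is Jensen's inequality.

By the chain rule, $\mathrm I(\omega;W)=\mathrm I(\xi;W)-\mathrm I(\xi;W\mid\omega)$. The first term equals $\frac12\log\det(I+G\Lambda)$. The second is at most $\frac12\mathbb E\log\det(I+GC)$, because Gaussian laws maximize entropy for a given covariance. This proves (b).

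**Step 2: The two marginal laws.** Let $P_x=\mathcal N(Ax,I)$, and let $M$ and $M'$ be the laws of $W$ and $W'$. The function $x\mapsto\mathrm{KL}(P_x\|M)$ is a convex quadratic. Hence
$$\mathbb E\,\mathrm{KL}(P_b\|M)\le\mathbb E\,\mathrm{KL}(P_\xi\|M)=\mathrm I(\xi;W).$$
By (A.1) and (b),
$$\mathrm{KL}(M'\|M)\le\mathrm I(\xi;W)-\mathrm I(b;W')\le\tfrac12\mathbb E\log\det(I+GC).$$

**Step 3: The two posterior means.** Divergence between marginals is known to be related to mismatched estimation [24]. We need a bound at a single noise level, which we obtain by splitting the noise.

Write $Z=Z_1+Z_2$ with independent $\mathcal N(0,I/2)$ terms, and put $U=A\xi+Z_1$ and $U'=Ab+Z_1$. Step 2, applied with $\sqrt2A$ in place of $A$, bounds the divergence of the law of $U'$ from that of $U$ by
$$\kappa=\tfrac12\mathbb E\log\det(I+2GC).$$
The pairs $(U',W')$ and $(U,W)$ have the same divergence, since the same independent noise is added in both. By the chain rule, the divergence of the law of $U'$ given $W'=w$ from the law of $U$ given $W=w$ is at most $\kappa$ on average over $w\sim M'$.

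The second of these conditional laws is Gaussian with covariance $\mathrm{Cov}(Z_2\mid W)\preceq I/2$. The divergence of any law from such a Gaussian is at least the squared distance between their means, by the Donsker–Varadhan inequality with linear test functions. By the symmetry between $Z_1$ and $Z_2$, the two means are
$$\tfrac12\big(w+A\,\mathbb E[b\mid W'=w]\big)\qquad\text{and}\qquad\tfrac12(w+ALw).$$
Since $A^\top A\succeq gI$, it follows that $\mathbb E\,|\mathbb E[b\mid W']-LW'|^2\le4\kappa/g$.

**Step 4: Conclusion.** We have $I-LA=\Gamma\Lambda^{-1}$, so
$$\xi-LW=(b-LW')+\Gamma\Lambda^{-1}(\xi-b).$$
The two terms on the right are orthogonal, because $\mathbb E[\xi-b\mid\omega,Z]=0$. Also $\Gamma\Lambda^{-1}\Gamma\preceq\Gamma\preceq I/g$, so the squared operator norm of $\Gamma\Lambda^{-1/2}$ is at most $1/g$. Therefore
$$\mathbb E|b-LW'|^2\ge\mathrm{tr}\,\Gamma-g^{-1}\,\mathbb E\,\mathrm{tr}(\Lambda^{-1}C).$$
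Finally,
$$\mathbb E|b-\mathbb E[b\mid W']|^2=\mathbb E|b-LW'|^2-\mathbb E|\mathbb E[b\mid W']-LW'|^2,$$
and Step 3 gives (c). ∎

#### A.1.2. The optimal rule: Theorem 3.2 and Remark 3.1

Let $V=\mathrm{span}(h_1,\dots,h_p)$, and let $V^\perp$ be its orthogonal complement in $\mathcal H$. Write $g(\vec X)=(g(X_1),\dots,g(X_n))^\top$.

**Step 1: The value of a linear rule.** For a linear rule, the level set $\{\vartheta=t\}$ consists of the functions
$$\zeta=\eta_t+\delta-\eta_{\vartheta(\delta)},\qquad\delta\in V^\perp,$$
and for these $\inf_\theta\|\zeta-\eta_\theta\|_{\mathcal H}=\|\delta\|_{\mathcal H}$. Define $B_\vartheta:V^\perp\to\mathbb R^n$ by $B_\vartheta\delta=(\delta-\eta_{\vartheta(\delta)})(\vec X)$, and put $\Sigma_\vartheta=B_\vartheta B_\vartheta^*$. We claim that
$$\mathfrak D_n(\vartheta)=D_a(\Sigma_\vartheta).\tag{A.2}$$
This is the classical water-filling calculation [5].

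Let $\kappa_j=e_j(\Sigma_\vartheta)$ and $\gamma_j=\kappa_j/(a\sigma^2)$. Subtract $Tt$ from the data and use the singular value decomposition of $B_\vartheta$. The observations become independent $\mathcal N(x_j,\sigma^2)$ variables, with $x_j=0$ when $\kappa_j=0$. The smallest penalty compatible with $x$ is $\frac a2\sum_{\kappa_j>0}x_j^2/\kappa_j$.

Put $\bar\gamma_j=\max(\gamma_j,1)$. The law $\bigotimes_j\mathcal N(0,\sigma^2\bar\gamma_j)$ incurs the divergence
$$\sum_j\Big\{\Phi(\gamma_j)+\frac{x_j^2}{2\sigma^2\bar\gamma_j}\Big\}\le D_a(\Sigma_\vartheta)+\frac a2\sum_{\kappa_j>0}\frac{x_j^2}{\kappa_j}.$$
Conversely, take independent $x_j\sim\mathcal N(0,\sigma^2(\bar\gamma_j-1))$. The mutual information minus the expected penalty is $D_a(\Sigma_\vartheta)$. By (A.1), no forecaster does better. This proves (A.2).

**Step 2: Comparison of linear rules.** We have $B_{\vartheta^{l_2}}\delta=Q\delta(\vec X)$, and $Qg(\vec X)=0$ for $g\in V$. Hence $\Sigma_{\vartheta^{l_2}}=Q\Sigma Q$.

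For any linear rule, $QB_\vartheta=B_{\vartheta^{l_2}}$, so $e_j(\Sigma_\vartheta)\ge e_j(Q\Sigma Q)$ for all $j$. Moreover
$$(I-Q)B_\vartheta\delta=T\{\vartheta^{l_2}(\delta)-\vartheta(\delta)\}.$$
If the two rules differ, this operator is nonzero, and so $\mathrm{tr}\,\Sigma_\vartheta>\mathrm{tr}\,Q\Sigma Q$. Then $e_j(\Sigma_\vartheta)>e_j(Q\Sigma Q)$ for some $j$. The strict inequality of the theorem follows whenever $a\sigma^2<e_j(\Sigma_\vartheta)$.

For Remark 3.1, note that the values at the design of a level set within $\mathcal F_R$ form an ellipsoid with squared semi-axes $R^2e_j(\Sigma_\vartheta)$. This ellipsoid contains a congruent copy of the one for $\vartheta^{l_2}$. The Gaussian minimax risk under Euclidean loss is monotone under inclusion and invariant under rigid motions, which proves the remark.

**Step 3: Continuous rules.** Now let $\kappa_j$ and $\gamma_j$ refer to $Q\Sigma Q$, and let $k=\#\{j:\gamma_j>1\}$. If $k=0$, then $D_a(Q\Sigma Q)=0$, and taking $\zeta=0$ shows that $\mathfrak D_n(\vartheta)\ge0$. Suppose that $k\ge1$.

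Let $\delta_1,\dots,\delta_k\in V^\perp$ be the leading orthonormal right singular vectors of $B_{\vartheta^{l_2}}$, and put
$$g_{p+j}=\kappa_j^{-1/2}\big(\delta_j-\eta_{\vartheta^{l_2}(\delta_j)}\big),\qquad j\le k.$$
Choose $g_1,\dots,g_p\in V$ with orthonormal vectors $g_j(\vec X)$. Then all $p+k$ vectors $g_j(\vec X)$ are orthonormal. The function $\zeta_x=\sum_jx_jg_j$ satisfies
$$\inf_\theta\|\zeta_x-\eta_\theta\|_{\mathcal H}^2=\sum_{j\le k}x_{p+j}^2/\kappa_j.$$

Apply Theorem 3.1 with $q=p$, $f(x)=\vartheta(\zeta_x)$ and
$$\Lambda=\sigma^2\,\mathrm{diag}(\underbrace{\gamma_1,\dots,\gamma_1}_{p},\ \gamma_1-1,\dots,\gamma_k-1).$$
Under the prior $\zeta_b$, the rule takes a single value, so the forecaster uses a single law. The data divided by $\sigma$ have the form $Ab+Z$ with $G=\sigma^{-2}I$. Since $e_j(C)\le e_j(\Lambda)$ for $j\le p$, parts (a) and (b) give
$$\mathrm I(b;Y_1,\dots,Y_n)\ge\tfrac12\sum_{j\le k}\log\gamma_j-\frac{\epsilon}{2\sigma^2}.$$
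By Jensen's inequality, $\mathbb Eb_{p+j}^2\le\sigma^2(\gamma_j-1)$. The expected penalty is therefore at most $\frac12\sum_{j\le k}(1-1/\gamma_j)$. By (A.1),
$$\mathfrak D_n(\vartheta)\ge D_a(Q\Sigma Q)-\frac{\epsilon}{2\sigma^2}.$$
Letting $\epsilon\to0$ completes the proof. ∎

#### A.1.3. The order of the oracle risk: Theorem 3.3

In this proof and the next, fix $\theta_0\in\Theta$ and write $\zeta_x=\eta_{\theta_0}+\sum_\nu x_\nu\phi_\nu$ for a finite vector $x$. By projection, an estimator of $\zeta_x$ gives an estimator of $x$ with no larger error. If a prior is supported on one level set of $\vartheta$ within $\mathcal F_R$, then its Bayes risk is a lower bound for $\mathfrak R_n(\vartheta)$.

**Lower bound.** Fix $k\ge1$ and put $r^2=\frac18\min\{R^2\lambda_{p+k},k\sigma^2/n\}$. Then $\zeta_x\in\mathcal F_R$ for all $x\in\mathbb R^{p+k}$ with $|x|\le r$. It suffices to show that $\mathfrak R_n(\vartheta)\ge r^2/4$.

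If $k=1$, the Borsuk–Ulam theorem gives $x$ with $|x|=r$ and $\vartheta(\zeta_x)=\vartheta(\zeta_{-x})$. The two laws of the data have divergence $2nr^2/\sigma^2\le1/4$, so their total variation distance is at most $8^{-1/2}$. Since $|y-x|^2+|y+x|^2\ge2r^2$ for all $y$, the Bayes risk of the uniform prior on $\pm x$ is at least $r^2(1-8^{-1/2})\ge r^2/4$.

If $k\ge2$, apply Theorem 3.1 in $\mathbb R^{p+k}$ with $\Lambda=I$, $q=p+1$, $\epsilon<1/2$ and
$$f(x)=\big(\vartheta(\zeta_{rx/\max(|x|,1/2)}),\ |x|\big).$$
Then $|b|$ equals a constant $\rho$, and $\rho^2=p+k-\mathbb E\,\mathrm{tr}\,C\ge k-1-\epsilon$. In particular $\rho>1/2$, so the prior $\zeta_{rb/\rho}$ lies in one level set.

Part (b) with $A=I$, and the inequality $\log2-\log(1+t)\ge(1-t)/2$, give
$$\mathrm I(b;b+Z)\ge\tfrac14\,\mathbb E\sum_j\{1-e_j(C)\}=\rho^2/4.$$
Let $\mathcal D$ be the data generated by $\zeta_{rb/\rho}$, with $Z$ independent of $(b,\mathcal D)$. Let $\widetilde b$ be any estimator based on $\mathcal D$. The chain rule and two applications of (A.1) give
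$$\mathrm I(b;b+Z)\le\mathrm I(b;\mathcal D)+\mathrm I(b;b+Z\mid\mathcal D)\le\frac{nr^2}{2\sigma^2}+\frac12\mathbb E|b-\widetilde b|^2 .$$
Hence $\mathbb E|b-\widetilde b|^2\ge\rho^2/2-k/8$. After rescaling by $r/\rho$, the Bayes risk is at least $r^2\{1/2-k/(8\rho^2)\}$. Letting $\epsilon\to0$ and using $k-1\ge k/2$ gives the bound $r^2/4$.

**Upper bound.** The rule reveals the first $p$ coefficients of $\zeta$. The discrepancy $\delta$ satisfies $\|\delta\|_{\mathcal H}\le R$, and hence $\sup_x\delta(x)^2\le R^2\sup_xK(x,x)$.

Let $k$ be the smallest integer with $R^2\lambda_{p+k}\le k\sigma^2/n$. For $p<\nu<p+k$, estimate $\langle\delta,\phi_\nu\rangle$ by $n^{-1}\sum_i[Y_i-\eta_\theta(X_i)]\phi_\nu(X_i)$. The risk is at most
$$\frac{k-1}n\Big\{\sigma^2+R^2\sup_xK(x,x)\Big\}+R^2\lambda_{p+k}.$$
By the choice of $k$, both $(k-1)\sigma^2/n$ and $R^2\lambda_{p+k}$ are at most $r_{n,p}$. ∎

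#### A.1.4. The second-order bounds: Theorem 3.4 and Corollary 3.5

If $p+1\ge N$, the right side of (3.2) is negative. Suppose that $q=p+1<N$, and put $s=n/\sigma^2$.

**Step 1: The prior.** For $x\in\mathbb R^N$, write $|x|_{\mathcal H}^2=\sum_\nu x_\nu^2/\lambda_\nu$. Apply Theorem 3.1 with
$$\Lambda=s^{-1}\,\mathrm{diag}\big(\sqrt{\lambda_\nu/\mu}-1\big)_{\nu\le N},\qquad f(x)=\big(\vartheta(\zeta_{x/\max(1,|x|_{\mathcal H}/R)}),\ |x|_{\mathcal H}\big).$$
The norm $|b|_{\mathcal H}$ is constant. By Jensen's inequality and the definition of $\mu$,
$$|b|_{\mathcal H}^2=\mathbb E|b|_{\mathcal H}^2\le\mathbb E|\xi|_{\mathcal H}^2=R^2.$$
Hence the prior $\zeta_b$ lies in $\mathcal F_R$ and in one level set of $\vartheta$. Note also that $\mathrm{tr}(\Lambda^{-1}+sI)^{-1}=\mathcal P_n$.

**Step 2: The design.** Given the design, the data are equivalent to $Ab+Z$ with $A=\sigma^{-1}(\phi_\nu(X_i))$. The matrix $\sigma^2A^\top A$ is a sum of $n$ independent positive semidefinite matrices, each with mean $I$ and norm at most $c_\phi^2N$. The matrix Chernoff inequality [18, Remark 5.3] gives
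$$\beta:=\mathbb P\{e_N(A^\top A)<s/2\}\le Ne^{-n/(8c_\phi^2N)}.$$
On this event, give the statistician the extra observation $\sqrt{s/2}\,b+Z'$, with independent standard Gaussian noise $Z'$. This can only lower the Bayes risk. The enlarged experiment has a Gram matrix $G$, independent of $\omega$, that satisfies
$$G\succeq(s/2)I,\qquad\mathbb EG=s(1+\beta/2)I.$$

**Step 3: The Bayes risk.** Apply Theorem 3.1(c) conditionally on the design, with $g=s/2$, and average over the design. By convexity of the trace of the inverse,
$$\mathbb E\,\mathrm{tr}(\Lambda^{-1}+G)^{-1}\ge\mathcal P_n/(1+\beta/2)\ge(1-\beta)\mathcal P_n.$$
By concavity of the log-determinant and part (a),
$$2\,\mathbb E\log\det(I+2GC)\le2\,\mathbb E\log\det(I+3sC)\le\sum_{\nu\le q}\log\frac{9\lambda_\nu}\mu+6s\epsilon.$$
The $j$th eigenvalue of $\Lambda^{-1/2}C\Lambda^{-1/2}$ is at most $\min\{1,e_j(C)/e_N(\Lambda)\}$. Hence $\mathbb E\,\mathrm{tr}(\Lambda^{-1}C)\le q+\epsilon/e_N(\Lambda)$. Letting $\epsilon\to0$ and using $9e<25$ gives (3.2).

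The bound (3.3) is proved at the end of Section A.2. Corollary 3.5 follows from (3.2) and Proposition 4.1, because $\log(25\lambda_1/\mu)=O(\log n)$ and $Ne^{-n/(8c_\phi^2N)}\mathcal P_n=O(1/n)$. ∎

### A.2. Proof for Section 4

Here $c$ denotes constants that depend only on the quantities listed in Corollary 3.5.

**Step 1: The noise.** The usual bias–variance bound for series estimators gives $\mathbb E\|\widetilde\zeta_i-\zeta\|^2\le c\,i^{-2m/(2m+d)}$. Put $\Delta(g)=S(g)-\langle\zeta,g\rangle$. This is linear in $g$ and is an average of martingale differences. Therefore
$$\mathbb E\Delta(\phi_\nu)^2\le\frac1{n^2}\sum_{i=1}^n\big(\sigma^2+c_\phi^2\,\mathbb E\|\widetilde\zeta_i-\zeta\|^2\big)\le\frac{\sigma^2}n+c\,n^{-1-2m/(2m+d)}.\tag{A.3}$$
Summed over $\nu\le N$, the last term is $O(n^{-4m/(2m+d)})$. This is $o(1/n)$ because $2m>d$.

Now suppose that $\sup_x|g(x)|\le2c_\infty$, and put $V_i=[Y_i-\widetilde\zeta_i(X_i)]g(X_i)$. Conditionally on the first $i-1$ observations, for $|t|\le1$,
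$$\log\mathbb Ee^{t(V_i-\mathbb EV_i)}\le\mathbb E(e^{tV_i}-1-tV_i)\le\tfrac12t^2\,\mathbb E\big(V_i^2e^{|V_i|}\big)\le c\,t^2\|g\|^2.$$
Iterating over $i$, we find a constant $t_0>0$ such that
$$\mathbb E\exp\big[nt_0\{2\Delta(g)-\tfrac12\|g\|^2\}\big]\le1.\tag{A.4}$$

**Step 2: Aggregation.** Let $\widehat\zeta_\alpha=\sum_\nu\ell_\nu S(\phi_\nu)\phi_\nu+u_\alpha$. Its error is
$$\widehat\zeta_\alpha-\zeta=\sum_\nu\ell_\nu\Delta(\phi_\nu)\phi_\nu+u_\alpha-(I-\mathcal L)\zeta.$$
Expanding the square shows that, up to a term free of $\alpha$,
$$J(\alpha)=\|\widehat\zeta_\alpha-\zeta\|^2+\tfrac12\sum_j\alpha_j\|u_j-u_\alpha\|^2-2\Delta(u_\alpha).$$
The function $J$ is $\frac12\|u_\alpha\|^2$ plus a linear function of $\alpha$. Its value at the $k$th vertex of the simplex is therefore at least $J(\widehat\alpha)+\frac12\|u_{\widehat\alpha}-u_k\|^2$. Writing $\widehat\zeta_k$ for the predictor at that vertex, we obtain
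$$\|\widehat\zeta-\zeta\|^2\le\|\widehat\zeta_k-\zeta\|^2+\sum_j\widehat\alpha_j\big\{2\Delta(u_j-u_k)-\tfrac12\|u_j-u_k\|^2\big\}.$$
Since $\|u_j\|_{\mathcal H}\le c_\eta$, the bound (A.4) applies to each $u_j-u_k$. There are at most $n^p$ indices $j$. The expected maximum of the terms in braces is thus at most $p\log n/(nt_0)$.

**Step 3: Conclusion.** Write $\zeta=\eta_\theta+\delta$ with $\|\delta\|_{\mathcal H}\le R$, and choose $\theta_k$ in the cube containing $\theta$. Since $(1-\ell_\nu)^2\lambda_\nu\le\mu$, we have $\|(I-\mathcal L)\delta\|\le R\sqrt\mu$. By (A.3) and (3.1),
$$\mathbb E\|\widehat\zeta_k-\zeta\|^2\le\frac{\sigma^2}n\sum_\nu\ell_\nu^2+\frac cn+\Big(R\sqrt\mu+\frac{c_\eta}n\Big)^2\le\mathcal P_n+\frac cn.$$
This proves Proposition 4.1.

For (3.3), the rule reveals $\theta$ and leaves a discrepancy with $\|\delta\|_{\mathcal H}\le R$ whose first $p$ coefficients vanish. Form $S$ from the residuals $Y_i-\eta_\theta(X_i)$, taking $c_\eta=0$, and estimate $\delta$ by $\sum_{\nu>p}\ell_\nu S(\phi_\nu)\phi_\nu$. By (A.3), the risk is at most
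$$\mu R^2+\frac{\sigma^2}n\sum_{\nu>p}\ell_\nu^2+O\big(n^{-4m/(2m+d)}\big).$$
By (3.1), this is (3.3). ∎

### A.3. Key lemma

The following lemma is essentially Gromov's [10]; compare [1, Theorem 2.1]. We give a proof because we need unbounded cells and a bound on their covariances. We use the following Borsuk–Ulam theorem, stated in [12, Theorem 2.1].

> Let a finite group act smoothly and freely on a compact connected manifold $\mathcal M$ of dimension $D$, and by linear isometries on $\mathbb R^D$. Suppose that some smooth equivariant map $\mathcal M\to\mathbb R^D$ has $0$ as a regular value and a single orbit as its zero set. Then every continuous equivariant map $\mathcal M\to\mathbb R^D$ has a zero.

**Lemma A.1.** *In the setting of Theorem 3.1, there is a finite convex partition satisfying (a).*

*Proof.* **Step 1: Successive bisections.** Fix subspaces $E_1,\dots,E_J$ of $\mathbb R^N$, each of dimension $q+1$, and consider the full binary tree of depth $J$. A *configuration* assigns a unit vector $u_v\in E_j$ to each node $v$ of depth $j\ge1$, with opposite vectors on siblings.

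The cell of the root is $\mathbb R^N$. The cell of $v$ is the part of its parent's cell on which $u_v^\top x$ exceeds the median of $u_v^\top\xi$ conditional on that parent cell. The leaf cells are open and convex, and each has probability $2^{-J}$.

Each median is unique, because the conditional density is positive on an interval and zero elsewhere. By induction on the depth and dominated convergence, the medians and barycenters depend continuously on the configuration.

**Step 2: Equalizing $f$.** The configurations form the manifold $(S^q)^{2^J-1}$. The automorphism group of the rooted tree has order $2^{2^J-1}$ and acts by permuting labels. The action is free, since a nontrivial automorphism exchanges some pair of siblings.

For a node $v$ other than the root, let $F_v$ be the sum of $f$ over the barycenters of the leaves below $v$, minus the same sum for its sibling. The map $(F_v)_v$ is continuous and equivariant. It takes values in the space of $\mathbb R^q$-valued labelings that are opposite on siblings, which has dimension $q(2^J-1)$.

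Choose a linear map $P:\mathbb R^N\to\mathbb R^q$ whose restriction to each $E_j$ is onto. The equivariant map $(Pu_v)_v$ has exactly $2^{2^J-1}$ zeros, all regular, and so they form a single orbit. By the theorem quoted above, $(F_v)_v$ vanishes at some configuration. Working upward from the leaves shows that $f(b)$ is then the same for all leaf cells.

**Step 3: Making the cells flat.** The cells are convex, so $C\preceq\Lambda$. Let $\omega_j$ be the cell of depth $j$ containing $\xi$, and let $C_j=\mathrm{Cov}(\xi\mid\omega_j)$. For a subspace $E$, put
$$\varphi_E(C)=\min\{u^\top Cu:\ u\in E,\ |u|=1\}.$$
This function is concave and nondecreasing in $C$.

Suppose that a cell of depth $j-1$ is bisected in the direction $u$. The barycenters of its two halves differ from its own by $\pm z$, where $u^\top z$ is the conditional mean absolute deviation of $u^\top\xi$ from its median. The conditional density of $u^\top\xi$ is log-concave, so it is bounded by $(u^\top C_{j-1}u)^{-1/2}$. Hence $u^\top z\ge\frac14(u^\top C_{j-1}u)^{1/2}$. The law of total covariance gives
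$$\mathbb E\,\mathrm{tr}\,C_{j-1}-\mathbb E\,\mathrm{tr}\,C_j=\mathbb E|z|^2\ge\tfrac1{16}\mathbb E\varphi_{E_j}(C_{j-1})\ge\tfrac1{16}\mathbb E\varphi_{E_j}(C).$$
The last step uses $C_{j-1}\succeq\mathbb E[C\mid\omega_{j-1}]$ and Jensen's inequality. Summing over $j$, we obtain, for every configuration,
$$\sum_{j=1}^J\mathbb E\varphi_{E_j}(C)\le16\,\mathrm{tr}\,\Lambda.$$

By the Courant–Fischer formula, $e_{q+1}(C)$ is the maximum of $\varphi_E(C)$ over subspaces of dimension $q+1$. By compactness, there is a finite family $\mathcal E$ of such subspaces with
$$e_{q+1}(C)\le\max_{E\in\mathcal E}\varphi_E(C)+\frac{\epsilon}{2N}\qquad\text{for all }0\preceq C\preceq\Lambda.$$
Let $E_1,\dots,E_J$ list each member of $\mathcal E$ exactly $k$ times. Then
$$\mathbb E\,e_{q+1}(C)\le\frac{16\,\mathrm{tr}\,\Lambda}k+\frac{\epsilon}{2N}.$$
For large $k$ this is at most $\epsilon/N$, and so $\mathbb E\sum_{j>q}e_j(C)\le\epsilon$. ∎
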